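\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rk}{rk}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\be{\mathbf{e}}
\newcommand\bq{\mathbf{q}}
\newcommand\bt{\mathbf{t}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bM{\mathbf{M}}
\newcommand\balpha{\boldsymbol{\alpha}}
\newcommand\btheta{\boldsymbol{\theta}}
\newcommand\blambda{\boldsymbol{\lambda}}
\newcommand\bmu{\boldsymbol{\mu}}
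\newcommand\bphi{\boldsymbol{\phi}}
\newcommand\bpsi{\boldsymbol{\psi}}
\newcommand\mcC{\mathcal{C}}
\newcommand\mcF{\mathcal{F}}
\newcommand\mcG{\mathcal{G}}
\newcommand\hmcG{\hat{\mathcal{G}}}
\newcommand\mcH{\mathcal{H}}
\newcommand\mcJ{\mathcal{J}}
\newcommand\mcM{\mathcal{M}}
\newcommand\mcN{\mathcal{N}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcT{\mathcal{T}}
\newcommand\mcW{\mathcal{W}}
\newcommand\mcX{\mathcal{X}}
\newcommand\mcY{\mathcal{Y}}
\newcommand\mcZ{\mathcal{Z}}
\newcommand\CC{\mathbb{C}}
\newcommand\QQ{\mathbb{Q}}

\title{\LARGE \bf Inverse Natural Gas Flow Problem: Generic Uniqueness of\\ 3-Connected Networks from a Single Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Gas flow solvers presume that the topology, friction coefficients, and loads of a gas network (GN) are known. This work shows that steady-state readings of one pressure gauge can determine all of them. Vary the injection at one node over an arbitrarily short interval, keep the other loads and the reference pressure fixed, and record the exact pressure at that node. Suppose the GN has at least five nodes, has no parallel pipes, and is 3-connected once the gauge is linked to the reference node. For generic parameters and a known list of compression ratios, the recorded curve determines the graph, all friction coefficients, all loads, and the location of every compressor. Uniqueness holds among generic GNs of any size without dead ends. Almost all parameter values are generic, but unmetered nodes with exactly zero load are excluded. With two or more gauges, the same conclusion holds if every unmetered node has three disjoint paths to the gauges and the reference node. This condition is also necessary for compressor-free GNs whose squared pressures differ by less than a factor of two. In both setups, $D+1$ generic experiments single out a generic GN with $D$ parameters among all GNs with at most $D$ parameters. No efficient reconstruction algorithm is claimed.
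\end{abstract}

\section{Introduction}
Pipeline operators rely on network models to schedule compressors and to check that deliveries can be met. In steady state, the model is the set of \emph{gas flow} (GF) equations, which tie flows and pressures to the network graph, the pipe friction coefficients, the compression ratios, and the nodal injections. Singh and Kekatos proved that these data determine the state of a meshed gas network (GN) with compressors~\cite{SK19}. Later works extended this result and established existence once sign constraints are dropped~\cite{SK20},~\cite{SPS24}.

Monitoring poses the converse question, and state estimation is among the open directions named in~\cite{SK19}. Friction changes as pipes age, valves alter the topology, and many loads are not metered in real time. It is therefore of interest to know how many gauges are needed before the readings determine the model.

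For linear flow laws, metered nodes reveal only the Kron reduction of a network~\cite{Yuan}. The number of meters must then grow with the network. Recovery is possible for critical circular planar networks~\cite{CIM98}, and for trees with metered leaves and no hidden nodes of degree two~\cite{Park},~\cite{CK18}. The planar theory extends to nonlinear conductors on a known graph~\cite{Johnson}. Nonlinearity is known to help in acyclic signal networks of known topology excited at all nodes~\cite{VH23}. For GNs, reference~\cite{WB20} verifies a topology over a known set of nodes. A compressor-free GN with two terminals and no other loads is equivalent to a single pipe~\cite{Gross19}. The work closest to ours is~\cite{Klimm23}, which shows that nonlinear networks with three terminals cannot in general be reduced to equivalents of bounded size. We are not aware of an earlier result that recovers a meshed GN of unbounded size from steady-state data at one node.

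This work makes three contributions. First, Section~\ref{sec:single} proves that one gauge determines a generic GN with at least five nodes, provided its graph is 3-connected after linking the gauge to the reference node. The compression ratios are taken as known, and uniqueness holds among generic GNs without dead ends. Neither the number of nodes nor the flow directions need to be known, and compressors may lie on overlapping cycles. Second, Section~\ref{subsec:placement} derives a gauge placement condition for arbitrary topologies. It is sufficient for generic GNs, and necessary if there are no compressors and pressure drops are moderate. Third, Section~\ref{subsec:finite} shows that $D+1$ generic experiments suffice among GNs with at most $D$ parameters. For one gauge, this count is optimal to within one. Throughout, GNs have no parallel pipes.

The main proof continues the recorded curve to the complex domain. There it is birational to an intersection of quadrics, and the space of all flows can be read off from its rational functions. Continuation to the complex domain was used by Fefferman to identify neural networks~\cite{Fefferman}. Our use of generic points together with Whitney's theorem follows the pattern of unlabeled graph rigidity~\cite{GTT19}. Bounding the number of experiments by the number of parameters goes back to~\cite{Sontag}; see also~\cite{OPPS}.

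\emph{Notation}: vectors and matrices are set in boldface, and most sets in calligraphic type. Symbol $\odot$ is the entrywise product, and $\be_k$ is the $k$-th canonical vector. A tuple is \emph{generic over a field} $F$ if its entries satisfy no nonzero polynomial equation with coefficients in $F$. If no field is named, then $F=\QQ$.

\section{Inverse Gas Flow Problem}\label{sec:model}
A GN is modeled by a connected directed graph $\mcG=(\mcN,\mcP)$ with $N$ nodes and $P$ pipes. There are no loops, and any two nodes are joined by at most one pipe. Paths and cycles ignore directions. Let $\psi_n$ be the squared pressure at node $n$, called pressure for short. Units are chosen so that $\psi_r=1$ at the reference node $r$, whose injection balances the network.

Pipe $\ell=(m,n)$ carries flow $\phi_\ell$ and has friction coefficient $a_\ell>0$. If $\ell$ belongs to the set $\mcP_a$ of active pipes, it starts with an ideal compressor of ratio $\alpha_\ell>0$. Otherwise $\alpha_\ell=1$, and the direction of $\ell$ is arbitrary. Let $\bA$ and $\bB$ be the $P\times N$ matrices whose $\ell$-th rows are $(\be_m-\be_n)^\top$ and $(\alpha_\ell\be_m-\be_n)^\top$. The GF equations are
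\begin{subequations}\label{eq:gf}
\begin{align}
(\bA^\top\bphi)_n&=q_n+t_n, &&\forall n\neq r\\
(\bB\bpsi)_\ell&=a_\ell\phi_\ell|\phi_\ell|, &&\forall \ell\in\mcP\label{seq:wey}\\
\bpsi\geq\mathbf{0},\quad\phi_\ell&\geq 0, &&\forall \ell\in\mcP_a
\end{align}
\end{subequations}
where $q_n$ is a constant injection, termed the \emph{load} whatever its sign, and $t_n$ is a probing injection.

\begin{lemma}[{\cite[Th.~1]{SK19}}]\label{le:forward}
Equations \eqref{eq:gf} have at most one solution.
\end{lemma}

Gauges are installed on a set $\mcM\subseteq\mcN\setminus\{r\}$, and $t_n=0$ outside $\mcM$. The nodes in $\mcT:=\mcM\cup\{r\}$ are \emph{terminals}, and all others are \emph{hidden}. In one experiment, the operator selects $\bt:=(t_n)_{n\in\mcM}$ and reads the \emph{response} $\by(\bt):=(\psi_n)_{n\in\mcM}$, which is defined whenever \eqref{eq:gf} is feasible. If there is a single gauge $s$, its entire injection is metered, that is $q_s=0$. The friction coefficients and all remaining loads $q_n$ with $n\neq r$ form the parameter vector $\btheta\in\mathbb{R}^D$.

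\begin{definition}
Given the terminals, the list of compression ratios, and values of the response, the \emph{inverse GF problem} is to find the graph $\mcG$, the vector $\btheta$, and the location and direction of each compressor.
\end{definition}

Any GN compared with the actual one has the same terminals and uses each listed ratio at most once. Two GNs are \emph{identical} if they differ only in the labels of hidden nodes and in the directions assigned to passive pipes.

Two restrictions are needed. A pipe is a \emph{dead end} if it lies on no path between two terminals. Dead ends form subnetworks that hang from single nodes. Such a subnetwork can be deleted and its total load moved to the node it hangs from, without changing the gauge pressures. Special parameter values cause ambiguities as well: any pipe can be split in two at a node of zero load. We call a GN \emph{generic} if its ratios and $\btheta$ together form a generic tuple. This excludes only a set of measure zero. Let $K$ be the field generated over $\QQ$ by the listed ratios.

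We will use two standard facts, which follow from quantifier elimination and cell decomposition; see e.g.,~\cite{BPR}.

\emph{F1)} Consider a real set described by polynomial equations, inequalities, and quantifiers, with coefficients in a field $F\subset\mathbb{R}$. If it contains a point generic over $F$, it contains a neighborhood of that point. Its isolated points are algebraic over $F$. A function having such a set as its graph is analytic near each point of its domain that is generic over $F$.

\emph{F2)} A constructible subset of $\CC^k$ defined over $F$ contains all points generic over $F$ if it has nonempty interior, and none otherwise. Its isolated points are algebraic over $F$.

\section{Uniqueness from a Single Gauge}\label{sec:single}
Let $\mcM=\{s\}$, and let $\hmcG$ be $\mcG$ with an extra \emph{return edge} $e_0$ from $r$ to $s$. A graph with at least four nodes is \emph{3-connected} if it stays connected upon deleting any two of them.

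\begin{assumption}\label{as:single}
Graph $\hmcG$ is 3-connected and $N\geq5$.
\end{assumption}

We first attach a complex curve to the GF equations. Once flow directions are fixed, equation \eqref{seq:wey} reads
\begin{equation}\label{eq:quad}
\bB\bpsi=\bb\odot\bphi\odot\bphi
\end{equation}
with $b_\ell=\pm a_\ell$. From now on, $\bb$ is allowed to be complex. Put $c:=P-N+1$ and $t(\bphi):=(\bA^\top\bphi)_s$, and define
\begin{align*}
\mcX&:=\{\bphi\in\CC^P:(\bA^\top\bphi)_n=q_n,~\forall n\neq r,s\}\\
\mcZ&:=\{\bx\in\CC^P:(\bA^\top\bx)_n=0,~\forall n\neq r,s\}\\
\mcY&:=\{\bw\in\CC^P:(\bB^\top\bw)_n=0,~\forall n\neq r,s\}.
\end{align*}
Since $\mcG$ is connected, the columns of $\bA$ or $\bB$ other than the $r$-th are independent. The three spaces thus have dimension $c+1$, and $\mcY_0:=\{\bw\in\mcY:(\bB^\top\bw)_s=0\}$ has dimension $c$. Assigning flow $t(\bx)$ to $e_0$ identifies $\mcZ$ with the cycle space of $\hmcG$. Each $r$--$s$ path in $\mcG$ supports exactly one $\bx\in\mcZ$ with $t(\bx)=1$, called its \emph{path flow}. Up to scaling, it also supports exactly one nonzero $\bw\in\mcY$, and this vector has no zeros on the path.

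To eliminate pressures, define for $\bw\in\mcY$
\[
h_\bw(\bphi):=\sum_{\ell}w_\ell b_\ell\phi_\ell^2,\qquad g_\bw(\bphi):=h_\bw(\bphi)-(\bB^\top\bw)_r.
\]
The flows in $\mcX$ for which \eqref{eq:quad} is solvable with $\psi_r=1$ form
\[
\mcC:=\{\bphi\in\mcX:g_\bw(\bphi)=0,~\forall\bw\in\mcY_0\}.
\]
On $\mcC$, we have $g_\bw=(\bB^\top\bw)_s\psi_s$ for all $\bw\in\mcY$. Likewise, equation \eqref{eq:quad} is solvable with $\psi_r=0$ at every point of
\[
\Xi:=\{\bx\in\mcZ:t(\bx)=1,~h_\bw(\bx)=0,~\forall\bw\in\mcY_0\}.
\]
Denote the resulting value of $\psi_s$ by $R(\bx)$. Neither $\Xi$ nor $R$ depends on the loads. The next three lemmas are proved in the appendix. In them, genericity of $\balpha$ refers to its entries on $\mcP_a$.

\begin{lemma}\label{le:curve}
If there are no dead ends and $(\balpha,\bb,\bq)$ is generic, the following hold.

a) The set $\Xi$ has $2^c$ points, and $R$ is injective on it. The homogeneous ideal of $\Xi$ in $\mcZ$ is generated by $\{h_\bw\}_{\bw\in\mcY_0}$.

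b) The projective closure of $\mcC$ is a smooth irreducible curve. It meets the hyperplane at infinity transversally, in the directions given by $\Xi$.

c) Restriction identifies the affine functions on $\mcX$ with the regular functions on $\mcC$ having at most simple poles at infinity. The polynomials of degree at most two on $\mcX$ that vanish on $\mcC$ are exactly $\{g_\bw\}_{\bw\in\mcY_0}$.

d) The function field of $\mcC$ is generated by $t$ and $\psi_s$.
\end{lemma}

By Lemma~\ref{le:curve}, the relation between $t$ and $\psi_s$ determines $\mcX$ and its quadrics up to an affine change of coordinates. It remains to tell which coordinates are pipe flows. The next result restricts the vectors that can behave like a single pipe.

\begin{lemma}\label{le:pipes}
Let $\hmcG$ be 3-connected and $(\balpha,\bb)$ generic. For $\bv\in\CC^P$, define the bilinear form $S_\bv(\bw,\bx):=\sum_\ell b_\ell v_\ell w_\ell x_\ell$ on $\mcY\times\mcZ$.

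a) The functionals $w_\ell$ on $\mcY$ are nonzero and pairwise non-proportional. The same holds for the functionals $x_\ell$ on $\mcZ$.

b) The map $\bv\mapsto S_\bv$ is injective.

c) Up to scaling, there are only finitely many $\bv$ for which $S_\bv(\bw,\cdot)=0$ and $h_\bw(\bv)=0$ hold for all $\bw$ in some hyperplane of $\mcY$.
\end{lemma}

The last ingredient separates friction from loads.

\begin{lemma}\label{le:rigid}
Under Assumption~\ref{as:single} and for generic $(\balpha,\bb)$, the entries of $\bb$ are algebraic over $K(\{R(\bx)\}_{\bx\in\Xi})$.
\end{lemma}

Without compressors, the values $R(\bx)$ are the $2^c$ complex branches of the equivalent friction between $s$ and $r$. Only one branch is physical for given flow directions. The loads make $\mcC$ irreducible, so that all branches are reached by continuing the response. According to Lemma~\ref{le:rigid}, they leave only finitely many choices for $\bb$. We can now prove the main result.

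\begin{theorem}\label{th:single}
Consider a generic GN with a single gauge that satisfies Assumption~\ref{as:single}. If a generic GN of any size without dead ends has the same response on a nonempty open interval, then the two GNs are identical.
\end{theorem}

\begin{proof}
Primes refer to the second GN. The proof has four steps.

\emph{S1) The flow spaces are affinely isomorphic.} Select $t_0$ in the interval that is transcendental over $K(\btheta,\btheta')$. Let $\bb$ and $\bb'$ correspond to the flow directions at $t_0$, treating zero flows as positive. The images of $\mcC$ and $\mcC'$ under $(t,\psi_s)$ have irreducible plane curves as closures, and both contain $(t_0,y(t_0))$. If these curves were distinct, their common points would be algebraic over $K(\btheta,\btheta')$. So they coincide.

By Lemma~\ref{le:curve}-b) and d), the closures of $\mcC'$ and $\mcC$ are then isomorphic through a map preserving $t$ and $\psi_s$. It preserves the points at infinity, since these are the poles of $t$. By Lemma~\ref{le:curve}-c), it is the restriction of an affine isomorphism $\Phi:\mcX'\to\mcX$ preserving $t$. The linear part $\Lambda:\mcZ'\to\mcZ$ of $\Phi$ maps $\Xi'$ onto $\Xi$. It preserves $R$, which is the limit of $\psi_s/t^2$.

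\emph{S2) The isomorphism extends to all flow vectors.} Let $L$ be the algebraic closure of $K(\bb')$ in $\CC$. The points of $\Xi'$ and the values of $R'$ are defined over $L$. Lemma~\ref{le:rigid} implies that $\bb$, and hence every point of $\Xi$, is defined over $L$. Because $\Xi'$ spans $\mcZ'$ by Lemma~\ref{le:curve}-a), the same holds for $\Lambda$.

For $\bw\in\mcY$, the polynomial $g_\bw\circ\Phi$ equals $(\bB^\top\bw)_s\psi_s$ on $\mcC'$. Lemma~\ref{le:curve}-c) provides $\bw'\in\mcY'$ with
\begin{equation}\label{eq:match}
g_\bw\circ\Phi=g'_{\bw'},\qquad(\bB^\top\bw)_s=(\bB'^\top\bw')_s.
\end{equation}
The map from $\bw'$ to the form $h'_{\bw'}$ on $\mcZ'$ is injective. Indeed, a vector in its kernel lies in $\mcY_0'$ because $R'\not\equiv0$, and the quadrics cutting out the finite set $\Xi'$ are linearly independent. The same applies to the first GN. Thus $\bw\mapsto\bw'$ is a linear isomorphism determined by $h_\bw\circ\Lambda=h'_{\bw'}$, and it is defined over $L$.

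Evaluate \eqref{eq:match} at $\bu+\bx$, where $\bu\in\mcX'$ and $\bx\in\mcZ'$. The terms linear in $\bx$ yield $S_{\Phi(\bu)}(\bw,\Lambda\bx)=S'_\bu(\bw',\bx)$. Applying a left inverse of the map in Lemma~\ref{le:pipes}-b) shows that $\Phi(\bu)=\bM\bu$ for a $P\times P'$ matrix $\bM$ over $L$. Therefore,
\begin{subequations}\label{eq:ident}
\begin{align}
S_{\bM\bu}(\bw,\Lambda\bx)&=S'_\bu(\bw',\bx)\label{seq:lin}\\
g_\bw(\bM\bu)&=g'_{\bw'}(\bu)\label{seq:const}
\end{align}
\end{subequations}
for all $\bu\in\mcX'$. As $\bw$ and $\bx$ range over bases defined over $K$, these are polynomial equations in $\bu$ with coefficients in $L$. The loads $\bq'$ are generic over $L$, so $\mcX'$ contains a point generic over $L$. Hence \eqref{eq:ident} holds for \emph{all} $\bu\in\CC^{P'}$. Setting $\bu=\mathbf{0}$ in \eqref{seq:const} and then polarizing gives
\begin{align}
(\bB^\top\bw)_r&=(\bB'^\top\bw')_r\label{eq:ref}\\
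\sum_\ell b_\ell w_\ell(\bM\bu)_\ell(\bM\tilde{\bu})_\ell&=\sum_k b'_kw'_ku_k\tilde{u}_k\label{eq:polar}
\end{align}
for all $\bw\in\mcY$ and $\bu,\tilde{\bu}\in\CC^{P'}$.

\emph{S3) Matrix $\bM$ maps pipes to pipes.} By \eqref{seq:lin} and \eqref{eq:polar}, the column $\bv=\bM\be_k$ satisfies $S_\bv(\bw,\cdot)=0$ and $h_\bw(\bv)=0$ whenever $w'_k=0$. It lies on one of the finitely many lines of Lemma~\ref{le:pipes}-c). These lines, and thus the range of $\bM$, are defined over the algebraic closure of $K(\bb)$. But the range includes $\mcX$, which contains a point generic over $K(\bb)$. So $\bM$ is onto.

In \eqref{eq:polar}, take $\bu=\be_k$ and any $\tilde{\bu}$ with $\bM\tilde{\bu}=\be_\ell$. Then $b_\ell M_{\ell k}w_\ell$ is a multiple of the functional $w'_k$. By Lemma~\ref{le:pipes}-a), column $k$ has at most one nonzero entry. Since pipe $k$ is not a dead end, the functional $w'_k$ is nonzero, and $\bu=\tilde{\bu}=\be_k$ shows that the column is nonzero. Taking $\bu=\be_k$ and $\tilde{\bu}=\be_j$ with $j\neq k$ shows that different columns use different rows. Consequently $P'=P$, and $\bM$ is invertible and diagonal after renumbering pipes.

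\emph{S4) The GNs coincide.} Matrix $\bM$ maps the cycle space of $\hmcG'$ onto that of $\hmcG$, preserving supports and the flow on $e_0$. Cycles are the minimal nonempty supports, so the two graphs have the same cycles. Whitney's theorem states that an edge bijection between connected loopless graphs, which preserves cycles in both directions, is induced by a graph isomorphism if one of the graphs is 3-connected~\cite{Whitney},~\cite[Sec.~5.3]{Oxley}. Identify the graphs accordingly.

Reversing a pipe in \eqref{eq:quad} replaces $(\alpha_\ell,b_\ell)$ by $(1/\alpha_\ell,-b_\ell/\alpha_\ell)$, and merely rescales that equation. Reverse pipes of the second GN so that all directions agree. Matrix $\bM$ maps path flows to path flows, and these cover all pipes. Hence $\bM=\mathbf{I}$ if the isomorphism fixes $r$ and $s$, and $\bM=-\mathbf{I}$ if it swaps them. In the latter case, every $\bphi\in\mcX$ would satisfy
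\[
t(\bphi)=t'(-\bphi)=-(\bA^\top\bphi)_r=t(\bphi)+\sum_{n\neq r,s}q_n
\]
which is impossible for generic loads. Thus $\bM=\mathbf{I}$, so that $\mcX'=\mcX$ and $\bq'=\bq$.

Equation \eqref{eq:polar} now reads $\bb\odot\bw=\bb'\odot\bw'$. If $\bw\neq\mathbf{0}$ is supported on an $r$--$s$ path, so is $\bw'$. The quantity $-(\bB^\top\bw)_r/(\bB^\top\bw)_s$ is the product of the factors $\alpha_\ell^{\pm1}$ met along the path. From \eqref{eq:match} and \eqref{eq:ref}, we get $\prod_\ell\alpha_\ell^{x_\ell}=\prod_\ell(\alpha'_\ell)^{x_\ell}$ for every path flow $\bx$.

Path flows span $\mcZ$, because every cycle of $\mcG$ is linked to $r$ and $s$ by two disjoint paths. Compare the exponents of the listed ratio that sits on pipe $\ell$ of the first GN. They show that $x_\ell$ equals $0$, $x_k$, or $-x_k$ on $\mcZ$, depending on whether the second GN omits this ratio, has it on pipe $k$, or has it on pipe $k$ reversed. Lemma~\ref{le:pipes}-a) leaves only the second option with $k=\ell$. So $\balpha'=\balpha$, and no active pipe was reversed. Then \eqref{eq:match} gives $\bw'=\bw$ for vectors supported on paths. It follows that $\bb'=\bb$ and $\ba'=\ba$.
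\end{proof}

\begin{remark}
Combined with Lemma~\ref{le:forward}, Theorem~\ref{th:single} shows that the gauge also determines all hidden flows and pressures. Nonlinearity is essential: under a linear flow law, the response is affine and carries only two numbers. The hidden loads matter too. Without loads and compressors, the response is $1+at|t|$ for a single constant $a$~\cite{Gross19}.
\end{remark}

\section{Gauge Placement and Finite Data}\label{sec:design}
This section uses Theorem~\ref{th:single} to treat general topologies, and then to bound the number of experiments. Both theorems are proved in the appendix.

\subsection{Placement of Several Gauges}\label{subsec:placement}
Sparser GNs can be handled by adding gauges. Recall that with several gauges, the loads at the gauges are unknown as well.

\begin{assumption}\label{as:fan}
There are at least two gauges. Every hidden node is joined to three distinct terminals by paths that share only that hidden node.
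\end{assumption}

\begin{theorem}\label{th:place}
Consider a generic GN with at least two gauges and no dead ends.

a) Under Assumption~\ref{as:fan}, it is identical to every generic GN without dead ends that has the same response on a nonempty open set.

b) If Assumption~\ref{as:fan} fails and there are no compressors, there is a non-identical generic GN of the same size and without dead ends, which has the same response whenever $\max_n\psi_n<2\min_n\psi_n$ in the first GN.
\end{theorem}

On a tree, Assumption~\ref{as:fan} requires all nodes of degree one or two to be terminals. This matches the conditions known for radial power grids~\cite{Park},~\cite{CK18}. On a 3-connected graph, any two gauges suffice, however large the graph is. The construction behind part b) also applies to a single gauge whenever two nodes other than $s$ separate $\hmcG$. Hence 3-connectivity cannot be dropped from Theorem~\ref{th:single}.

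\subsection{Number of Experiments}\label{subsec:finite}
Once the size of a competing GN is bounded, it no longer has to be generic, and finitely many readings are enough.

\begin{theorem}\label{th:finite}
Consider a generic GN with $D$ parameters that satisfies Assumption~\ref{as:single} with one gauge, or Assumption~\ref{as:fan}. Let $\bt^1,\dots,\bt^{D+1}$ be feasible probing vectors that are jointly generic over $K(\btheta)$. Every GN with at most $D$ parameters and the same responses at these vectors is identical to the given one. With one gauge, $D-1$ such experiments do not suffice.
\end{theorem}

Probing vectors drawn independently from a density on an open feasible set are generic with probability one. With one gauge, Theorem~\ref{th:finite} calls for $P+N-1$ scalar readings. Sufficiently small reading errors can be tolerated too.

\begin{corollary}\label{co:noise}
In the setup of Theorem~\ref{th:finite}, fix $\Gamma>1$. Consider the GNs with at most $D$ parameters that are feasible in all $D+1$ experiments, and for which all $a_\ell$, $1/a_\ell$, $|q_n|$, and $\psi_n$ are at most $\Gamma$. There are $\epsilon_0,C>0$ with the following property. Any such GN matching the exact readings within $\epsilon\leq\epsilon_0$ has, after relabeling, the actual graph and compressors, and parameters within $C\epsilon$ of $\btheta$.
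\end{corollary}

The constants depend on the GN, on $\Gamma$, and on the experiments. We give no bounds on them, and they may be very unfavorable for large GNs.

\section{Conclusions}
This work has proved a converse to the uniqueness of the GF solution. Given the compression ratios, a generic GN satisfying Assumption~\ref{as:single} is determined by the exact response of one gauge, among generic GNs without dead ends. A three-path condition extends the claim to other topologies, and $D+1$ generic experiments suffice among GNs with at most $D$ parameters. The analysis does not cover hidden junctions of exactly zero load or unknown compression ratios. Efficient reconstruction remains open, as does the trade-off between the number of gauges and the sensitivity to noise.

\appendix
For an edge set $\mcS$, let $\rk\mcS$ be the number of edges in a spanning forest of $\mcS$. The circulations supported in $\mcS$ form a space of dimension $|\mcS|-\rk\mcS$.

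\subsection{Proof of Lemma~\ref{le:curve}}
Homogenizing $g_\bw$ over a basis of $\mcY_0$ gives $c$ quadrics in a projective space of dimension $c+1$. We first show three properties:
\begin{itemize}
\item at infinity, their common zeros are simple and have $t\neq0$;
\item $R$ is injective on $\Xi$;
\item the quadrics meet transversally along $\mcC$.
\end{itemize}
By compactness of projective space, these properties jointly survive small changes of $(\balpha,\bb,\bq)$. Due to \emph{F2)}, it suffices to verify them for $\balpha=\mathbf{1}$ and generic $(\bb,\bq)$.

Fix $\mcS\subseteq\mcP$, and let $\bar{\mcS}$ contain all other edges of $\hmcG$. Consider the triplets $(\bphi,\bpsi,\bb)$ satisfying \eqref{eq:quad} with $\psi_r$ fixed, where $\bphi$ ranges over $\mcX$ (or over $\mcZ$) and vanishes exactly on $\mcS$. There are at most $P+1-|\mcS|-\rk\bar{\mcS}$ degrees of freedom in $\bphi$, and $N-1-\rk\mcS$ in $\bpsi$. The entries of $\bb$ are free on $\mcS$ and determined elsewhere. The triplets therefore have dimension at most
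\begin{equation}\label{eq:count}
P+1-d(\mcS),\qquad d(\mcS):=\rk\mcS+\rk\bar{\mcS}-(N-1).
\end{equation}
The number $d(\mcS)$ is the codimension, in the cycle space of $\hmcG$, of the sums of a circulation in $\mcS$ and a circulation in $\bar{\mcS}$. If $\mcS\neq\emptyset$, some cycle contains both $e_0$ and a pipe of $\mcS$, because there are no dead ends. That cycle is not such a sum, so $d(\mcS)\geq1$.

\emph{Points at infinity.} Take $\bx\in\mcZ\setminus\{\mathbf{0}\}$ and $\psi_r=0$. The scaling $(\bx,\bpsi)\mapsto(\gamma\bx,\gamma^2\bpsi)$ preserves $\bb$. Hence the vectors $\bb$ arising from $\mcS$ form a set of dimension at most $P-d(\mcS)$. For $\mcS=\emptyset$, imposing $t(\bx)=0$, or $\psi_m=\psi_n$ for two distinct nodes, lowers this bound by one. So for generic $\bb$, every nonzero solution has $t\neq0$, nonzero flows, and pairwise distinct pressures.

The pairs $(\bx,\bpsi)$ with $t=1$, $\psi_r=0$, and nonzero flows form a manifold of dimension $c+N-1=P$. A generic $\bb$ is a regular value of the map with entries $(\bA\bpsi)_\ell/x_\ell^2$ on this manifold. All solutions are thus simple, and there are $2^c$ of them by B\'ezout's theorem.

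\emph{Injectivity of $R$.} For $\balpha=\mathbf{1}$, the set $\Xi$ consists of the critical points of
\begin{equation}\label{eq:energy}
f(\bx):=\sum_\ell b_\ell x_\ell^3
\end{equation}
on $\{\bx\in\mcZ:t=1\}$. At these points, $f(\bx)=\bx^\top\bA\bpsi=R(\bx)$. Along a local branch $\bx(\bb)$, we therefore have $\partial R/\partial b_\ell=x_\ell^3$.

Suppose two branches $\bx$ and $\tilde{\bx}$ have equal values of $R$ at a generic $\bb$, and hence near it. Then $\tilde{\bx}=\boldsymbol{\omega}\odot\bx$ for a constant vector $\boldsymbol{\omega}$ of cube roots of unity. Since $\bx(\bb)$ fills an open subset of $\{t=1\}$, multiplication by $\boldsymbol{\omega}$ preserves $\mcZ$ and $t$. It fixes every path flow, so $\boldsymbol{\omega}=\mathbf{1}$ and the branches coincide.

\emph{Finite points.} Let $\bphi\in\mcX$ vanish exactly on $\mcS$. Deleting $\mcS$ leaves $\hmcG$ connected, since otherwise the loads on a nonempty set of hidden nodes would sum to zero. Thus $d(\mcS)=\rk\mcS$, which is at least two if $|\mcS|\geq2$. By \eqref{eq:count}, for generic $\bb$ no point of $\mcC$ has two zero flows.

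Where at most one flow vanishes, the map $(\bphi,\bpsi,\bb)\mapsto\bA\bpsi-\bb\odot\bphi\odot\bphi$ is a submersion. Indeed, the pressures move the entry with zero flow, and $\bb$ moves all others. By Sard's theorem, the equations are transversal for generic $\bb$. This proves the three properties.

The quadrics hence define a smooth complete intersection curve, with a reduced section at infinity. The ideal of a reduced complete intersection is generated by its defining equations. A complete intersection curve is connected, and every section of $\mathcal{O}(1)$ on it comes from a linear form~\cite[Ex.~II.8.4, III.5.5]{Hartshorne}. Since a smooth connected curve is irreducible, claims a)--c) follow. Finally, $t$ has degree $2^c$ on the curve, and $\psi_s/t^2$ takes distinct values at its poles. So $\psi_s$ has degree $2^c$ over $\CC(t)$, which proves d).

\subsection{Proof of Lemma~\ref{le:pipes}}
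All three claims are Zariski open conditions on $(\balpha,\bb)$. For c), this follows from the semicontinuity of fiber dimension: the condition on $\bv$ says that $\bw\mapsto(S_\bv(\bw,\cdot),h_\bw(\bv))$ has rank at most one, which defines a closed subset of projective space. We may therefore take $\balpha=\mathbf{1}$, so that $\mcY=\mcZ$.

Graph $\hmcG$ is 3-edge-connected. By Menger's theorem, each pipe $\ell$ lies on two cycles that share no other edge. Their indicator vectors prove a). Evaluating $S_\bv$ on them returns $\pm b_\ell v_\ell$, which proves b). In other words, the squares $x_\ell^2$ are linearly independent on $\mcZ$.

For c), let $\bv\neq\mathbf{0}$ have support $\mcS$, and put $\blambda:=\bb\odot\bv$. Let $k$ be the dimension of the span of the functionals $\{x_\ell\}_{\ell\in\mcS}$. The condition on $S_\bv$ means that $\sum_\ell\lambda_\ell x_\ell^2=p^2$ for a nonzero functional $p$ in this span. Since $p$ determines $\blambda$, the lines spanned by such $\blambda$ form a set of dimension at most $k-1$, which does not depend on $\bb$.

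The condition on $h_\bw(\bv)$ means that $\sum_{\ell\in\mcS}(\lambda_\ell^2/b_\ell)x_\ell$ is a multiple of $p$. For fixed $\blambda$, this imposes $k-1$ independent linear equations on the numbers $1/b_\ell$. The admissible pairs of a line and a vector $\bb$ thus have dimension at most $P$. Only finitely many of them lie above a generic $\bb$.

\subsection{Proof of Lemma~\ref{le:rigid}}
Take $\balpha=\mathbf{1}$. Call $\mcG$ \emph{rigid} if there is a $\bb$ at which $f$ in \eqref{eq:energy} has $2^c$ nondegenerate critical points, and the local map $\bb\mapsto(R(\bx))_{\bx\in\Xi}$ is an immersion. The immersion property persists for nearby $(\balpha,\bb)$, and so holds for generic ones. Then $\bb$ is isolated among the vectors having the same values of $R$, and \emph{F2)} gives the lemma. We prove rigidity in three steps.

\emph{1) Building the graph.} A \emph{site} is a node, or the midpoint of an edge other than $e_0$. An \emph{extension} joins two sites not lying on a common edge by a new pipe. Extensions keep a graph simple and 3-connected~\cite{BG69},~\cite[Sec.~3.2]{Diestel}. Let $\mcH$ be $\hmcG$ without the pipe between $r$ and $s$, if there is one. We adapt the argument of these references to show that $\mcH$ arises by extensions from a complete graph $K_4$ containing $e_0$.

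Graph $\mcH$ has two internally disjoint $r$--$s$ paths other than $e_0$. Their interiors are joined by a path avoiding $r$ and $s$. Together with $e_0$, this gives a subdivision of $K_4$ in which $r$ and $s$ are branch nodes.

Suppose now that $\mcH$ contains a subdivision $\mcF$ of a simple 3-connected graph $\mcJ\neq\mcH$, where $e_0\in\mcF$ and $r,s$ are branch nodes. Choose $\mcF$ with as many edges as possible. There are three cases.
\begin{itemize}
\item Some edge of $\mcJ$ is subdivided. Its ends do not separate $\mcH$, so a path outside $\mcF$ leads from its interior to a node of $\mcF$ not on that edge.
\item $\mcF=\mcJ$ contains all nodes. Take an edge missing from $\mcF$.
\item $\mcF=\mcJ$ misses a node. This node has three disjoint paths to $\mcF$, two of which form a path whose ends are not $\{r,s\}$. The ends are non-adjacent in $\mcJ$, for otherwise $\mcF$ could be enlarged.
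\end{itemize}
In each case, adding the path or edge to $\mcF$ gives a subdivision of an extension of $\mcJ$. Repeating this, we reach $\mcH$. Since $N\geq5$, at least one extension is used. The pipe between $r$ and $s$, if any, is added last, and is treated below like an extension joining two nodes.

\emph{2) Effect of an extension.} Let $\mcG$ now denote the pipes of an intermediate graph, and let $\bb$ be generic. Its extension $\mcG^+$ has one more independent cycle and $k\in\{1,2,3\}$ more pipes. We describe its flows by $\bx$ and a scalar $\zeta$. We describe its coefficients by $\bb$, a vector $\bmu\in\CC^k$, and a small $\epsilon\neq0$, in such a way that its function \eqref{eq:energy} becomes
\begin{equation}\label{eq:perturb}
f^+=f(\bx)+\epsilon\left[\zeta^3-3\zeta Q(\bx)+U(\bx)\right]+O(\epsilon^2).
\end{equation}
Moreover, $\bmu\mapsto Q|_\Xi$ will be a local isomorphism onto a $k$-dimensional space $\mcW$ of functions on $\Xi$. Two cases arise.

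\emph{C1) The sites are not the midpoints of two adjacent pipes.} Split the coefficient of each subdivided pipe $\ell$ into $\beta_\ell$ and $b_\ell-\beta_\ell$. Give the new pipe the coefficient $\gamma^{-3}\epsilon^{-2}$ and the flow $\epsilon\gamma\zeta$, which returns along a fixed path. Then \eqref{eq:perturb} holds with $U=0$, and $Q|_\Xi$ is $\gamma$ times the pressure difference between the sites.

Let $\bmu$ consist of $\gamma$ and the $\beta_\ell$'s. Let $\mcW$ be spanned by the pressure differences among the $k+1$ distinct nodes that are sites or ends of subdivided pipes. The pressure at a midpoint is an affine combination of the two end pressures, with weight $\beta_\ell/b_\ell$. The claim on $\bmu$ thus follows if the functions $\{\psi_n\}_{n\neq r}$ are independent on $\Xi$.

Any combination of them equals $\bu^\top\bA\bpsi=\sum_\ell u_\ell b_\ell x_\ell^2$ for some $\bu$. If it vanishes on $\Xi$, this form is $h_\bw$ for a circulation $\bw$ of $\mcG$, by Lemma~\ref{le:curve}-a). Independence of the squares gives $\bu=\bw$. So $\bA^\top\bu=\mathbf{0}$, and the combination is trivial.

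\emph{C2) The sites are the midpoints of adjacent pipes $\ell$ and $\ell'$.} Direct both pipes towards their common node, and keep $b_\ell$ and $b_{\ell'}$ on their outer halves. The three pipes of the new triangle carry flows $z+p_i$, where $(p_1,p_2,p_3):=(0,x_\ell,-x_{\ell'})$. Give them the coefficients $\epsilon\mu_i$. With $\sigma:=\sum_i\mu_i$ and $\zeta:=\sigma^{1/3}(z+\sum_i\mu_ip_i/\sigma)$, we obtain \eqref{eq:perturb} with
\[
Q=-\sigma^{-4/3}\sum_{i<j}\mu_i\mu_j(p_i-p_j)^2.
\]
The three coefficients of $Q$ determine the ratios of the $\mu_i$'s, and are homogeneous of degree $2/3$. So they are local coordinates for $\bmu$. Let $\mcW$ consist of the quadratic forms in $x_\ell$ and $x_{\ell'}$, restricted to $\Xi$.

If $\dim\mcW<3$, then $h_\bw$ is such a form for a nonzero circulation $\bw$ of $\mcG$, with support $\mcS$. The vectors $\blambda$ supported in $\mcS$ for which $\sum_j\lambda_jx_j^2$ is a form in $x_\ell$ and $x_{\ell'}$ constitute a fixed space of dimension $\delta\leq3$. Since $b_j=\lambda_j/w_j$ on $\mcS$ and $\bb$ is generic, we need $|\mcS|\leq\delta+(|\mcS|-\rk\mcS)-1$. This forces $\rk\mcS=2$ and $\delta=3$. Then $\mcS$ is a triangle whose three flows lie in the span of $x_\ell$ and $x_{\ell'}$. They are linearly dependent on $\mcZ$, so $\mcS$ contains a cut of $\hmcG$. This is impossible, because cuts have at least three edges and meet every cycle in an even number of edges. Hence $\dim\mcW=3$.

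In both cases, $\mcW$ contains the pressure difference between two distinct nodes, which has no zeros on $\Xi$ by the proof of Lemma~\ref{le:curve}. So $Q$ has no zeros on $\Xi$ for generic $\bmu$. The critical equations of \eqref{eq:perturb} are $\nabla f+O(\epsilon)=\mathbf{0}$ and $\zeta^2-Q+O(\epsilon)=0$. By the implicit function theorem, each point of $\Xi$ gives rise to two nondegenerate critical points, with values
\[
R^\pm=R+\epsilon(U\mp2Q^{3/2})+O(\epsilon^2).
\]
The functions $(R^++R^-)/2$ and $(R^--R^+)/(4\epsilon)$ are analytic in $(\bb,\bmu,\epsilon)$. At $\epsilon=0$, they equal $R$ and $Q^{3/2}$. Therefore, $\mcG^+$ is rigid provided that
\begin{equation}\label{eq:crit}
(\bb,\bmu)\mapsto(R,Q)|_\Xi\text{ is generically an immersion.}
\end{equation}
If $\mcG$ is rigid, then $dR=0$ implies $d\bb=\mathbf{0}$, and $dQ=0$ then implies $d\bmu=\mathbf{0}$. It remains to prove \eqref{eq:crit} for the first extension.

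\emph{3) The first extension.} The pipes of $K_4$ are $(s,u)$, $(s,v)$, $(u,r)$, $(v,r)$, and $(u,v)$. Their flows are $\xi$, $1-\xi$, $\eta$, $1-\eta$, and $x_5=\xi-\eta$. This graph is not rigid, since it has five coefficients and only four critical points. We work near a point with $b_5=0$, where $f$ separates.

For $\rho_+>\rho_->0$, put $\kappa:=\sqrt{\rho_+/\rho_-}$ and
\[
b_1=\frac{4\rho_+}{(1+\kappa)^2},\quad b_2=\frac{4\rho_+}{(1-\kappa)^2},\quad \xi_\pm=\frac{1+\kappa^{\pm1}}{2}.
\]
Then $b_1\xi_\pm^2=b_2(1-\xi_\pm)^2=\rho_\pm$, and $\rho_\pm$ are local coordinates in place of $b_1$ and $b_2$. Define $\tilde{\rho}_\pm$, $\tilde{\kappa}$, and $\eta_\pm$ likewise for $b_3$ and $b_4$, with $\tilde{\kappa}\neq\kappa$. The set $\Xi$ is the grid $\{\xi_\pm\}\times\{\eta_\pm\}$. On it, $\psi_s-\psi_u=\rho$ depends only on the first sign, $\psi_u=\tilde{\rho}$ depends only on the second, and $R=\rho+\tilde{\rho}$.

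The mixed difference $F_{++}-F_{+-}-F_{-+}+F_{--}$ vanishes for functions $F$ of one sign. With $\Delta:=(\xi_+-\xi_-)(\eta_+-\eta_-)$, it equals $-2\Delta\neq0$ for $x_5^2$. For $x_5^3$, it equals $3\Delta(\eta_++\eta_--\xi_+-\xi_-)\neq0$. So the functions $1,\rho,\tilde{\rho},x_5^2$ are independent. Also, the kernel of $dR=d\rho+d\tilde{\rho}+x_5^3\,db_5$ is spanned by the derivative $\partial_\tau$ along $(\rho_\pm+\tau,\tilde{\rho}_\pm-\tau)$.

We next select functions $W_i$ that are analytic in $\bb$, independent at our point, and form a basis of $\mcW$ for generic nearby $\bb$. The coefficients in $Q=\sum_i\nu_iW_i$ can then replace $\bmu$. If some $\partial_\tau W_i$ lies outside the span of the $W_i$'s, then $(R,Q)$ is an immersion at our point for generic $\nu_i$'s. It remains one nearby, and \eqref{eq:crit} follows.

In case \emph{C1)}, at least three nodes are involved, since any two nodes of $K_4$ are adjacent. Up to exchanging $u$ and $v$, we can take two or three of the functions $\psi_s-\psi_u$, $\psi_u$, and $x_5^2$. In case \emph{C2)} with common node $u$ or $v$, take all three. The selection includes $\rho$ or $\tilde{\rho}$, whose derivative $\pm1$ lies outside the span.

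In case \emph{C2)} with common node $s$, the space $\mcW$ is spanned by $1$, $\xi^2$, and $(1-\xi)^2$. For $b_5\neq0$, it is equally spanned by $1$, $\psi_s-\psi_u$, and $x_5^2$, which we take as the $W_i$'s. At our point, the first two span all functions of the first sign. The difference of $x_5^2$ over the second sign is $(\eta_+-\eta_-)(H-\kappa^{\pm1})$, where $H:=(\tilde{\kappa}+\tilde{\kappa}^{-1})/2>1$. Hence $\partial_\tau x_5^2$ lies in the span only if
\[
\partial_\tau\frac{H-\kappa}{H-\kappa^{-1}}=0.
\]
The partial derivative of this ratio in $\kappa$ has numerator $2\kappa^{-1}-H(1+\kappa^{-2})<0$. Furthermore, $\partial_\tau\kappa=\frac{\kappa}{2}(\rho_+^{-1}-\rho_-^{-1})\neq0$. Scaling $\tilde{\rho}_\pm$ by a large common factor preserves $H$ and makes $\partial_\tau H$ arbitrarily small. The displayed derivative is then nonzero. The case of common node $r$ follows by exchanging the roles of $\xi$ and $\eta$.

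\subsection{Proof of Theorem~\ref{th:place}}
\emph{a)} We attach the same auxiliary network to both GNs and invoke Theorem~\ref{th:single}. Select $\bt$ in the open set that is generic over $F:=K(\btheta,\btheta')$. Add a node $h$ with passive pipes to all terminals, and a node $s$ with passive pipes to all gauges. Choose positive flows on these $2|\mcM|+1$ pipes, and pressures $\psi_h$ and $\psi_s$ exceeding all terminal pressures. Do so in such a way that these choices together with $\bt$ are generic over $F$. They comprise $3|\mcM|+3$ numbers.

Define the new friction coefficients by \eqref{seq:wey}. Let $q_h$ and $t_s$ be the total flows leaving $h$ and $s$. At each $n\in\mcM$, add to the load an offset equal to $t_n$ minus the inflow from the new pipes. This defines another $3|\mcM|+3$ numbers. Both extended GNs, now with the single gauge $s$, have response $\psi_s$ at $t_s$.

By Lemma~\ref{le:forward} and \emph{F1)}, the first collection of numbers is algebraic over $F$ and the second collection. So the second collection is generic over $F$ as well. Both extended GNs are therefore generic, and $t_s$ is transcendental over their parameters. By \emph{F1)}, their responses agree near $t_s$.

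Including the return edge, both $h$ and $s$ are adjacent to all of $\mcT$. Consider the first GN. Deleting $h$ and $s$ leaves the connected graph $\mcG$. After deleting any other two nodes, at least one new node and one node of $\mcT$ survive, and every surviving node of $\mcG$ still reaches $\mcT$ by Assumption~\ref{as:fan}. Thus Assumption~\ref{as:single} holds. For the second GN, the extended graph with its return edge consists of the complete bipartite graph $K_{2,|\mcT|}$ and paths between its nodes. It is 2-connected, so there are no dead ends.

By Theorem~\ref{th:single}, the extended GNs are identical. Each new friction coefficient occurs exactly once in each of them. The isomorphism hence fixes every new pipe, and thus $h$ and all terminals. Removing the auxiliary network and the offsets proves the claim.

\emph{b)} By Menger's theorem, some connected set $\mcH$ of hidden nodes has at most two neighbors outside it. Since there are no dead ends, it has exactly two, say $u$ and $v$. Reattach to $v$ the pipes joining $\mcH$ to $u$, and vice versa. Negate the loads in $\mcH$, and add $q_\mcH:=\sum_{n\in\mcH}q_n$ to the loads at $u$ and $v$, except at the reference node.

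Given a state of the original GN, negate the flows on all pipes incident to $\mcH$. Replace $\psi_n$ by $\psi_u+\psi_v-\psi_n>0$ for $n\in\mcH$. The pressure drops on these pipes change sign, so \eqref{seq:wey} holds. The original flows into $\mcH$ from $u$ and from $v$ sum to $-q_\mcH$. Each of them therefore increases by $q_\mcH$, and mass is conserved. The gauge pressures are unchanged.

The new GN has no dead ends. It is generic, because its loads arise from an invertible integer change of variables. It is not identical to the original, because $-q_n$ with $n\in\mcH$ is not among the original loads.

\subsection{Proofs of Theorem~\ref{th:finite} and Corollary~\ref{co:noise}}
Fix the actual graph and compressors. Let $\Theta_i$ map a parameter vector to its responses at $\bt^1,\dots,\bt^i$. By \emph{F1)}, it is analytic and has constant rank $k_i$ near $\btheta$, with $k_0=0$.

Suppose $k_{i+1}=k_i<D$. By \emph{F1)}, the ranks stay equal if $\bt^{i+1}$ is replaced by any nearby $\bt$. The response near $\bt^{i+1}$ is then constant along each local fiber of $\Theta_i$. These fibers have positive dimension, and non-generic parameters have measure zero. By Fubini's theorem, some fiber contains infinitely many generic vectors. By Theorem~\ref{th:single} or~\ref{th:place}, they all describe identical GNs. This is impossible, since a graph has finitely many automorphisms. So the rank increases until it reaches $D$, and $\Theta_D$ is an immersion.

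By \emph{F1)}, vector $\btheta$ is then algebraic over the first $D$ responses and $F:=K(\bt^1,\dots,\bt^D)$. Consider a competing GN with parameters $\btheta'$, and remove its dead ends as in Section~\ref{sec:model}. By Lemma~\ref{le:forward} and \emph{F1)}, these responses are algebraic over $F$, its loads, and its remaining friction coefficients. The same is therefore true of $\btheta$.

But $\btheta$ has transcendence degree $D$ over $F$, while $\btheta'$ has at most $D$ entries. It follows that there were no dead ends, that $\btheta'$ is generic over $F$, and that $\btheta'$ is algebraic over $F(\btheta)$. Hence $\bt^{D+1}$ is generic over $K(\btheta,\btheta')$. The two responses agree there, and so on a neighborhood by \emph{F1)}. Theorem~\ref{th:single} or~\ref{th:place} shows that the GNs are identical.

With one gauge, $k_{D-1}\leq D-1$. A continuum of parameter vectors then shares the first $D-1$ readings, which completes the proof of Theorem~\ref{th:finite}.

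If Corollary~\ref{co:noise} failed, there would be GNs matching the readings within $\epsilon_j\leq1/j$ and violating its conclusion for $C=j$. Only finitely many graphs and compressor placements have at most $D$ parameters. Along a subsequence, these are fixed, while the parameters, pressures, and flows converge. The limit satisfies \eqref{eq:gf} and matches the readings exactly, so it is identical to the actual GN. After relabeling, the parameters thus converge to $\btheta$. Since $\Theta_D$ is an immersion, their distance from $\btheta$ is $O(\epsilon_j)$, a contradiction.

\end{document}
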